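\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{property}{Property}
\newtheorem*{maintheorem}{Main Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sign}{sign}

\title{Safe Screening for OSCAR and OWL Regression\\ via Shrinking One Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered Weighted $L_1$ (OWL) regression fits a sparse linear model with a penalty that depends on the ranks of the coefficients. Bao, Gu and Huang gave an iterative rule that discards features during training, and their main theorem says that the rule is safe: it leaves the set of solutions unchanged. Existing proofs pass through the dual optimum and the optimality conditions of the non-separable penalty. In this paper, we prove the theorem from one elementary inequality, which shows that moving a discarded coefficient towards zero lowers the objective. The proof needs no subdifferential, conjugate function, dual optimum or convexity of the penalty. It covers all weights, all designs, all solutions and the whole training process. Moreover, the same inequality shows that screening never increases the objective of the current iterate. We also determine exactly which features the rule eventually removes.
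\end{abstract}

\section{Introduction}

OWL regression, also called SLOPE \citep{bogdan2015,figueiredo2016}, selects features and groups correlated ones by charging larger coefficients at higher rates. It includes the Lasso and OSCAR \citep{bondell2008}. When features are numerous, most of a solver's work can go into coefficients that end up at zero. Safe screening saves this work by certifying such zeros in advance.

Safe rules were introduced for $L_1$ problems by \citet{elghaoui2012}. The Gap Safe rules \citep{fercoq2015,ndiaye2017} enclose the dual optimum in a ball whose radius comes from the duality gap, and can be applied throughout training. For OWL regression, \citet{larsson2020} gave a heuristic strong rule. \citet{bao2020} gave a safe one, which compares the Gap Safe bound with the weight $\lambda_m$, where $m$ counts the features still present.

This work is about the proof that the latter rule is safe, which is Property~2 of \citet{bao2020}. Table~\ref{tab:proofs} lists the proofs known to us. The first version of the original argument used incorrect optimality conditions \citep{elvira2021}. The revised version derives the dual problem, splits a subdifferential condition between the support and its complement, and reads off a threshold from the split condition, leaving the last two steps to the reader. \citet{bao2025} take the same route for group penalties. \citet{elvira2023} establish a primal-dual condition involving all partial sums of the sorted correlations, relax it over a safe ball, and recover the test as one member of a large family.

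\begin{table}[ht]
\centering\small
\caption{Proofs of safety. ``Threshold'' is the source of the right side of the test, and ``Radius'' is the source of the term $\sqrt{2G}$ on its left side.}
\label{tab:proofs}
\medskip
\begin{tabular}{p{3.7cm}p{5.3cm}p{5.6cm}}
\toprule
Proof & Threshold & Radius\\
\midrule
\citet{bao2020,bao2025} & Subdifferential of the penalty, split along the optimal support & Dual problem, strong concavity and first-order dual optimality\\
\citet{elvira2023} & Partial-sum optimality condition, relaxed and then specialized & Gap Safe ball, taken as an input\\
\midrule
This paper & Sorting is monotone & Completing a square\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we avoid describing the optimum at all. The obstacle in OWL regression is that nobody knows which weight belongs to which coefficient, and safety does not require this information. If a vector has at most $m$ nonzero entries, then shrinking one of them by $t$ saves at least $\lambda_m t$ in the penalty, whatever happens to the ranks. The left side of the test bounds the slope of the loss on an entire sublevel set. So a coefficient that passes the test can be shrunk at a profit, and it must vanish in every solution. The complete proof is in Section~\ref{sec:rule} and uses no outside result. Section~\ref{sec:solver} derives the consequences for solvers.

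The rule and the induction over active sets are due to \citet{bao2020}, and the radius is due to \citet{fercoq2015}. Our tools are also familiar. Completing the square is the quadratic case of the refined Fenchel--Young inequality that \citet{tran2023} use to construct safe balls. Perturbing the coefficients of an OWL solution is a device found in \citet{figueiredo2016} and \citet{kos2020}. Our contribution is to combine them into one inequality that holds away from the optimum and replaces both halves of the earlier proofs.

\section{Preliminary}

\subsection{OWL Regularized Regression}

Let $X=[x_1,\dots,x_d]\in\R^{n\times d}$, $y\in\R^n$ and $\lambda_1\ge\dots\ge\lambda_d\ge0$. For a vector $v$, write $|v|_{[1]}\ge|v|_{[2]}\ge\cdots$ for its sorted absolute entries, continued by zeros. The norm $\|\cdot\|$ is Euclidean. OWL regression minimizes
\begin{equation}\label{eq:primal}
P(b)=\tfrac12\|Xb-y\|^2+\Omega(b),\qquad \Omega(b)=\sum_{j=1}^d\lambda_j|b|_{[j]}.
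\end{equation}
A minimizer exists, since $P$ is continuous and coercive when $\lambda_1>0$ and is a least squares objective otherwise. It need not be unique.

\subsection{Sub-problems}

Let $\A\subseteq\{1,\dots,d\}$ have $m$ elements. A vector $b$ is \emph{supported on} $\A$ if $b_i=0$ for all $i\notin\A$. In that case $|b|_{[j]}=0$ for $j>m$. Hence the restriction of $P$ to such vectors is the OWL objective with design $X_\A=[x_i]_{i\in\A}$ and weights $\lambda_1,\dots,\lambda_m$. We call it the \emph{sub-problem on} $\A$, and identify its variables with their extensions by zero.

\section{Screening Rule}\label{sec:rule}

In this section, we first state the rule, then bound the effect of shrinking a coefficient, and finally deduce safety.

\subsection{Duality Gap and the Screening Test}

A vector $\theta\in\R^n$ is \emph{feasible for} $\A$ if
\begin{equation}\label{eq:feasible}
\sum_{i\in S}|x_i^\top\theta|\le\lambda_1+\dots+\lambda_{|S|}\qquad\text{for every } S\subseteq\A .
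\end{equation}
This is the dual constraint of \citet{bao2020} for the sub-problem on $\A$, written without sorting. It remains true when $\A$ is replaced by a subset. For $\beta\in\R^d$, define the gap and the scores by
\[
D(\theta)=-\tfrac12\|\theta\|^2-\theta^\top y,\qquad
G(\beta,\theta)=P(\beta)-D(\theta),\qquad
s_i=|x_i^\top\theta|+\|x_i\|\sqrt{2G(\beta,\theta)} .
\]
We use these only as formulas.

The rule starts with the active set $\A=\{1,\dots,d\}$. A \emph{pass} takes any $\beta$ and any $\theta$ feasible for the current nonempty $\A$, and deletes every $i\in\A$ with
\begin{equation}\label{eq:test}
s_i<\lambda_m,\qquad m=|\A| .
\end{equation}
Algorithm~1 of \citet{bao2020} repeats passes with one pair $(\beta,\theta)$ until nothing more is deleted. The solver then supplies a new pair. Thus the whole training process is a sequence of passes.

\subsection{Upper Bound for the Change in the Objective}

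\begin{property}\label{prop:shrink}
Let $\theta$ be feasible for $\A$, let $m=|\A|$, and let $b$ be supported on $\A$ with $P(b)\le P(\beta)$. Then $G(\beta,\theta)\ge0$. If $b'$ is obtained from $b$ by moving $b_i$ a distance $t$ towards zero, where $0<t\le|b_i|$, then
\begin{equation}\label{eq:key}
P(b')-P(b)\le t\,(s_i-\lambda_m)+\tfrac12t^2\|x_i\|^2 .
\end{equation}
\end{property}

\begin{proof}
First, we treat the loss. List $\A$ as $i_1,\dots,i_m$ in order of non-increasing $|b_i|$. Summation by parts and \eqref{eq:feasible} give
\[
\Omega(b)+\theta^\top Xb
\ge\sum_{j=1}^m|b|_{[j]}\bigl(\lambda_j-|x_{i_j}^\top\theta|\bigr)
=\sum_{q=1}^m\bigl(|b|_{[q]}-|b|_{[q+1]}\bigr)\sum_{j=1}^q\bigl(\lambda_j-|x_{i_j}^\top\theta|\bigr)\ge0 .
\]
Put $r=Xb-y$. Completing the square,
\begin{equation}\label{eq:square}
G(\beta,\theta)\ge P(b)-D(\theta)
=\tfrac12\|r-\theta\|^2+\Omega(b)+\theta^\top Xb
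\ge\tfrac12\|r-\theta\|^2 .
\end{equation}
So $G(\beta,\theta)\ge0$, and $|x_i^\top r|\le s_i$ by Cauchy--Schwarz. The move changes $r$ to $r\pm tx_i$, so it raises the loss by at most $ts_i+\frac12t^2\|x_i\|^2$.

Next, we treat the penalty. Lowering one absolute entry cannot raise any sorted entry. The differences $|b|_{[j]}-|b'|_{[j]}$ are therefore non-negative. They vanish for $j>m$, and their sum is $\|b\|_1-\|b'\|_1=t$. Hence
\[
\Omega(b)-\Omega(b')=\sum_{j=1}^m\lambda_j\bigl(|b|_{[j]}-|b'|_{[j]}\bigr)\ge\lambda_mt .
\]
The two estimates together give \eqref{eq:key}.
\end{proof}

\subsection{Safety of the Iterative Strategy}

\begin{maintheorem}[\citealp{bao2020}, Property 2]
After any sequence of passes, every minimizer of \eqref{eq:primal} is supported on the active set. Consequently, the sub-problem on the active set has exactly the same minimizers as \eqref{eq:primal}.
\end{maintheorem}

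\begin{proof}
A minimizer $b$ is supported on the initial set. Suppose it is supported on $\A$, and a pass deletes $i$. Since $P(b)\le P(\beta)$, Property~\ref{prop:shrink} applies. If $b_i\ne0$, then \eqref{eq:test} makes the right side of \eqref{eq:key} negative for small $t$, contradicting minimality. So $b_i=0$, and the first claim follows by induction. Restricting $P$ to a set that contains all its minimizers does not change them, which gives the second claim.
\end{proof}

\begin{remark}
The pairs $(\beta,\theta)$ may come from any solver, batch or stochastic, convergent or not. Each $\theta$ has to be feasible only for the current sub-problem. Ties, zero weights and a rank-deficient $X$ need no separate treatment.
\end{remark}

\section{Screening Rule in Iterative Solvers}\label{sec:solver}

In this section, we first describe how the rule is combined with a solver and then study convergence and screening ability. Nothing here is needed for the Main Theorem.

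\subsection{Screened Algorithms}

Let $\Psi$ be an iterative solver. Its screened version applies the rule at every outer iteration. Whenever $\A$ changes, it sets the deleted coefficients to zero and restarts $\Psi$ from the resulting point on the new sub-problem. If $\A$ becomes empty, it returns $0$. This is the scheme of Algorithms~2 and~3 of \citet{bao2020}: the accelerated method resets its momentum, and the stochastic method carries only its iterate from one outer loop to the next.

\begin{corollary}\label{cor:descent}
Let $\beta$ be supported on $\A$ and let $\theta$ be feasible for $\A$. Setting to zero the coefficients of $\beta$ deleted by repeated passes with $(\beta,\theta)$ strictly lowers $P$, unless they are all zero already.
\end{corollary}

\begin{proof}
Start from $b=\beta$ and handle the deleted indices one at a time, in order of deletion. If $b_i\ne0$, choose an integer $N$ so large that $t=|b_i|/N$ makes the right side of \eqref{eq:key} negative, and shrink $b_i$ by $t$ a total of $N$ times. Each step lowers $P$, so the hypothesis $P(b)\le P(\beta)$ persists. At the end of a pass, $b$ is supported on the new active set, and the argument continues.
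\end{proof}

Corollary~\ref{cor:descent} shows that screening is a descent step. \citet{bao2025} assert this for group penalties on the ground that the discarded coefficients vanish at the optimum. Section~\ref{sec:examples} shows that this ground alone is insufficient.

\subsection{Theoretical Analysis}

We begin with convergence, which is Property~3 of \citet{bao2020}. It may be understood as convergence of the objective values or of the iterates.

\begin{property}\label{prop:converge}
If $\Psi$ converges to the optimum on every OWL problem from every starting point, then its screened version converges to the optimum of \eqref{eq:primal}. The same holds for almost sure convergence of a stochastic solver.
\end{property}

\begin{proof}
The active set changes at most $d$ times. After the last change, the algorithm is a run of $\Psi$ on a fixed sub-problem, which has the same minimizers as \eqref{eq:primal} by the Main Theorem. In the stochastic case, consider the uninterrupted continuation of $\Psi$ from each of the at most $d+1$ starts. Each converges almost surely, conditionally on the past, and the algorithm eventually follows one of them.
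\end{proof}

For the screening ability, assume $\lambda_1>0$, as otherwise nothing is ever deleted. Fix a minimizer $\beta^*$ and put $\theta^*=X\beta^*-y$ and $c_i=|x_i^\top\theta^*|$. The next statement is standard and contains Property~4 of \citet{bao2020}. We prove it to keep the paper self-contained.

\begin{property}\label{prop:dual}
The vector $\theta^*$ is feasible for $\{1,\dots,d\}$, satisfies $G(\beta^*,\theta^*)=0$, and does not depend on the choice of $\beta^*$. Suppose $P(\beta^k)\to P(\beta^*)$. Let $\theta^k=(X\beta^k-y)/\rho_k$, where $\rho_k\ge1$ is the least number that makes $\theta^k$ feasible for the current active set. Then $\theta^k\to\theta^*$ and $G(\beta^k,\theta^k)\to0$.
\end{property}

\begin{proof}
With $\lambda_{d+1}=0$, we have $\Omega(b)=\sum_q(\lambda_q-\lambda_{q+1})\max_{|S|=q}\sum_{i\in S}|b_i|$, so $\Omega$ is subadditive. Given $S$, let $v_i=\sign(x_i^\top\theta^*)$ on $S$ and $v_i=0$ elsewhere. For $t>0$,
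\[
0\le P(\beta^*-tv)-P(\beta^*)\le-t\sum_{i\in S}c_i+t(\lambda_1+\dots+\lambda_{|S|})+O(t^2),
\]
which proves feasibility. The function $t\mapsto P(t\beta^*)$ is a polynomial on $t>0$ with a minimum at $t=1$. Its derivative there is $\Omega(\beta^*)+\theta^{*\top}X\beta^*$, so the identity in \eqref{eq:square} gives $G(\beta^*,\theta^*)=0$. Now \eqref{eq:square} with $\theta=\theta^*$ yields
\[
\tfrac12\|Xb-y-\theta^*\|^2\le P(b)-P(\beta^*)\qquad\text{for all } b .
\]
Thus all minimizers have the same residual, and $X\beta^k-y\to\theta^*$. Since $\theta^*$ satisfies the finitely many constraints \eqref{eq:feasible}, whose right sides are positive for $S\neq\emptyset$, we get $\rho_k\to1$. The two limits follow by continuity.
\end{proof}

Call a set $S$ \emph{persistent} if $c_i\ge\lambda_{|S|}$ for every $i\in S$. The empty set qualifies. Because the weights are non-increasing, a union of persistent sets is persistent. Let $\E$ be the largest one.

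\begin{property}\label{prop:limit}
The active set always contains $\E$. If the gaps tend to zero along an infinite sequence of passes, then the active set equals $\E$ after finitely many of them.
\end{property}

\begin{proof}
By the Main Theorem, \eqref{eq:square} applies to $b=\beta^*$ in every pass. Hence $\|\theta-\theta^*\|\le\sqrt{2G}$, where $G$ is the gap of that pass, and
\[
c_i\le s_i\le c_i+2\|x_i\|\sqrt{2G}.
\]
If $\E\subseteq\A$ and $i\in\E$, then $s_i\ge c_i\ge\lambda_{|\E|}\ge\lambda_{|\A|}$, so $i$ survives. This proves the first claim. The active set is eventually a constant set $\A_\infty$, and each of its members has $s_i\ge\lambda_{|\A_\infty|}$ in all later passes. Letting $G\to0$ shows that $\A_\infty$ is persistent, so $\A_\infty\subseteq\E$.
\end{proof}

Property~\ref{prop:limit} gives the precise form of Property~5 of \citet{bao2020}, which says that all features outside a final active set $\A^*$ are screened in finite time. That statement holds with $\A^*=\E$. It fails if $\A^*$ is read as the support of $\beta^*$, as Section~\ref{sec:examples} shows. The set $\E$ consists of the indices of the $q$ largest $c_i$, where $q$ is the largest index with $c_{[q]}\ge\lambda_q$, or $0$ if there is none. This is the step-up selection of \citet{benjamini1995} with thresholds $\lambda_j$.

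Finally, shrinking several coefficients at once recovers the larger family of tests of \citet[Theorems 4.1 and 4.3]{elvira2023}. Write $X_{-i}$ for $X$ without its $i$th column.

\begin{property}\label{prop:family}
Suppose the columns of $X$ have unit norm and $\|\theta^*-z\|\le R$. If for every $q\in\{1,\dots,d\}$ there is a $p\in\{1,\dots,q\}$ with
\begin{equation}\label{eq:family}
|x_i^\top z|+\sum_{j=p}^{q-1}|X_{-i}^\top z|_{[j]}+(q-p+1)R<\sum_{j=p}^q\lambda_j ,
\end{equation}
then $\beta_i^*=0$.
\end{property}

\begin{proof}
Suppose $\beta_i^*\ne0$, and let $S=\{l:|\beta_l^*|\ge|\beta_i^*|\}$ and $q=|S|$. Shrinking every coefficient in $S$ by a small $t$ preserves the order, so it saves exactly $t\sum_{j\le q}\lambda_j$ in the penalty. It adds at most $t\sum_{l\in S}c_l+O(t^2)$ to the loss. By minimality,
\[
\sum_{j\le q}\lambda_j\le\sum_{l\in S}c_l\le c_i+\sum_{j<q}|X_{-i}^\top\theta^*|_{[j]} .
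\]
We finish as in \citet[Lemma 4.2]{elvira2023}. For any $p\le q$, feasibility of $\theta^*$ bounds the terms with $j<p$ in the last sum by $\sum_{j<p}\lambda_j$ in total. Each of the other $q-p+1$ terms on the right changes by at most $R$ when $\theta^*$ is replaced by $z$, since sorting is monotone. So \eqref{eq:family} fails for this $q$ and every $p$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we give three instances that can be checked by hand. The first two use $X=I_3$ and the OSCAR weights $\lambda=(7,4,1)$. In each instance, the displayed $\theta^*$ is feasible and the gap is zero, so \eqref{eq:square} certifies that $\beta^*$ is optimal.

\paragraph{The iteration can reach the support.}
For $y=(8,2,\frac12)$, we have $\beta^*=(1,0,0)$ and $\theta^*=-(7,2,\frac12)$. With this pair, the first pass deletes feature $3$ because $\frac12<\lambda_3$. The second deletes feature $2$ because $2<\lambda_2$. Thus $\E=\{1\}$.

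\paragraph{The iteration can stall.}
For $y=(8,2,2)$, we have $\beta^*=(1,0,0)$ and $\theta^*=-(7,2,2)$. The minimizer is unique by strict convexity of the loss. Every $c_i$ exceeds $\lambda_3$, so $\E=\{1,2,3\}$. No pass ever deletes a feature, however small the gap, although two coefficients are zero.

\paragraph{Descent depends on the test.}
Let $n=1$, $X=[2,1]$, $y=10$ and $\lambda=(1,1)$. Then $\beta^*=(\frac{19}4,0)$ and $\theta^*=-\frac12$. Since $c_2<\lambda_2$, the second coefficient vanishes in every solution. Yet setting it to zero at $\beta=(0,9)$ raises $P$ from $\frac{19}2$ to $50$. By Corollary~\ref{cor:descent}, the rule cannot delete it at this $\beta$, whichever feasible $\theta$ is used.

\section{Conclusion}

In this paper, we proved the safety theorem of Bao, Gu and Huang by comparing the objective at two vectors that differ in one coefficient. A completed square bounds the cost in the loss, and monotonicity of sorting bounds the saving in the penalty. The comparison applies throughout training and also shows that screening is a descent step. As the gap tends to zero, the rule retains exactly the step-up set of the optimal correlations, which can be larger than the support.

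\end{document}
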